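# EM-TV reconstruction with a quadratic denoising step: non-convergence for arbitrarily small regularization and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maxim, Feng, Banjak and Bretin gave a convergence theorem for a reconstruction scheme that alternates MLEM steps with Poisson total variation (TV) denoising. The older EM-TV scheme of Sawatzky et al. uses weighted quadratic denoising instead, and behaves almost identically in their experiments. We show that the theorem does not extend to it, however small the regularization parameter $\alpha$. For isotropic TV in two dimensions, put $\gamma=(2+\sqrt2)\alpha/s_{\min}$, where $s_{\min}$ is the smallest sensitivity. For every $0<\gamma\le1/4$ we construct a positive system matrix with uniform sensitivity for which the iterates, started from a constant image, do not converge and stay far from the minimal energy. The example has fewer than $1/\gamma+5$ counts, whereas the energy always converges to its minimum when there are at most $1/\gamma-2$ counts. The logarithm of the dynamic range of the matrix is of order $\gamma^{-1}\log(1/\gamma)$, which is optimal up to a constant factor as $\gamma\to0$. The construction also shows that a constant damping parameter $\omega$ ensures convergence of the energy to its minimum for all positive matrices and data exactly when $\omega\le1/(1+\gamma)$.

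**Keywords** Image reconstruction · Poisson noise · EM-TV · Total variation · Counterexample

## 1 Introduction

In emission tomography, images are commonly computed by maximizing a Poisson likelihood with the MLEM algorithm [1, 2]. At low counts a total variation penalty is often added. It is convenient to keep the MLEM step unchanged and to follow it with a denoising step, which involves no projection.

Two denoising steps have been used for this purpose. Sawatzky et al. [3] solve a weighted quadratic problem. Maxim, Feng, Banjak and Bretin [4] solve a Poisson denoising problem, which gives a MAP-EM algorithm. The quadratic problem can be solved by Chambolle's method [5] for any regularization parameter $\alpha$, while the dual solver of [4] is justified for $\alpha<s_{\min}/4$. Since the two outer iterations are hard to tell apart in the experiments of [4], one may hope to carry the convergence theorem of [4] over to the quadratic step, at least for small $\alpha$. This paper determines how far that is possible.

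### 1.1 The regularized Poisson problem

Images are defined on an $N\times N$ grid with $J=N^2$ pixels, and $D=(0,\infty)^J$. As in [4], all entries of the system matrix $T=(t_{ij})$ are positive. The sensitivity is $s=T^*\mathbf 1$. The data $y_i$ are nonnegative integers with total $Y\ge1$. Products and quotients of vectors are taken entrywise. The energy is

$$F(\lambda)=\langle s,\lambda\rangle-\sum_i y_i\log(T\lambda)_i+\alpha\,TV(\lambda),\qquad \alpha>0,$$

and $F^*$ is its minimum on the closed orthant $\overline D$. We write $r(\lambda)=T^*[y/T\lambda]$. The *dynamic range* of the problem is

$$\Delta=\max_{i:\,y_i>0}\ \max_{j,k}\ \frac{t_{ij}/s_j}{t_{ik}/s_k}.$$

### 1.2 Discrete total variation

We use the isotropic discretization of [4, 5], namely $TV(u)=\sum_e|(\nabla_du)_e|$. At the pixel $e=(a,b)$,

$$(\nabla_du)_e=(u_{a+1,b}-u_{a,b},\ u_{a,b+1}-u_{a,b}),$$

where a difference that leaves the grid is replaced by zero. The pixels and edges involved form the *stencil* of $e$. The subgradients of $TV$ at $u$ are the vectors $\nabla_d^*\varphi$ such that

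$$|\varphi_e|\le1,\qquad\langle\varphi_e,(\nabla_du)_e\rangle=|(\nabla_du)_e|\quad\text{for all }e.\tag{1}$$

Their entries are bounded in absolute value by $\kappa=2+\sqrt2$, which is the total variation of a unit spike at an interior pixel. We set

$$\gamma=\kappa\alpha/s_{\min}.$$

### 1.3 The two EM-TV schemes

Both schemes begin with the MLEM step $\lambda^{(n+1/2)}=\lambda^{(n)}r(\lambda^{(n)})/s$. MAP-EM then minimizes $\langle u-\lambda^{(n+1/2)}\log u,s\rangle+\alpha TV(u)$. The *quadratic scheme*, with damping parameter $0<\omega\le1$, takes

$$\lambda^{(n+1)}=\arg\min_u\Big\{\frac12\sum_j\frac{s_j}{\lambda_j^{(n)}}\big(u_j-(1-\omega)\lambda_j^{(n)}-\omega\lambda_j^{(n+1/2)}\big)^2+\omega\alpha\,TV(u)\Big\}.\tag{2}$$

The undamped case $\omega=1$ is the algorithm of [3]. Damping is studied in [6, 7]. Throughout the paper, (2) is solved exactly.

With $\rho^{(n)}=\lambda^{(n+1)}/\lambda^{(n)}$, the unique solution of (2) is characterized by

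$$s\rho^{(n)}=(1-\omega)s+\omega\big(r(\lambda^{(n)})-g\big),\qquad g\in\alpha\,\partial TV(\lambda^{(n+1)}).\tag{3}$$

Slightly raising an image on the set where it is minimal does not increase its total variation. Hence $g_j\le0$ at some minimal pixel of $\lambda^{(n+1)}$, and

$$\min_j\lambda^{(n+1)}_j\ge\omega\,\min_j\frac{r_j(\lambda^{(n)})}{s_j}\ \min_j\lambda_j^{(n)}.\tag{4}$$

In particular the iterates stay in $D$.

### 1.4 Earlier results and contribution

For MAP-EM, Theorem 3 of [4] states that the energy tends to its minimum, that limit points are minimizers, and that the iterates converge when $F$ is strictly convex. Modrzyk, Bretin and Maxim [8] have since obtained an $O(1/n)$ rate for the energy.

Section 1.4.1 of [4] points out that no rigorous convergence result was available for the undamped quadratic scheme. The closest work is [6, 7]. It proves descent and subsequential convergence for the damped scheme, under positivity assumptions and a bound on the damping parameters that depends on the iterates. General results on variable metric forward-backward methods, such as [9], assume uniformly bounded metrics and a step size rule or line search. They do not cover (2), whose metric $s/\lambda^{(n)}$ may degenerate.

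Our main result, Theorem 1, is a counterexample for arbitrarily small $\alpha$, and so well inside the range $\alpha<s_{\min}/4$. Theorem 4 gives matching sufficient conditions for convergence. Together they determine the admissible constant damping exactly. For the undamped scheme and small $\gamma$, they also determine the least number of counts that allows failure, up to an additive constant, and the least $\log\Delta$, up to a constant factor.

### 1.5 Outline of the paper

Section 2 constructs the example. Section 3 proves its optimality. Section 4 discusses its scope. The proofs of the lemmas are in the appendices.

## 2 Non-convergence for arbitrarily small regularization

**Theorem 1** *Let $\alpha>0$ and $0<\omega\le1$ be such that*
$$\delta:=\omega(1+\kappa\alpha)-1\in(0,1/4],$$
*and let $Y\ge1/\delta+4$ be an integer. There exist a grid, a positive matrix $T$ with $s=\mathbf 1$ and $\Delta\le(100Y^4)^{2000Y}/\omega$, and data $y_i\in\{0,1\}$ with total $Y$, with the following property. The sequence (2) started from the constant image $\lambda^{(0)}=(Y/\langle s,\mathbf 1\rangle)\mathbf 1$ does not converge, and*
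$$F(\lambda^{(n)})\ge F^*+Y^2\qquad\text{for all }n\ge1.$$
*For $\omega=1$, where $\delta=\gamma$, the same holds with $\lambda^{(0)}=\mathbf 1$.*

The mechanism is the Condorcet cycle of voting theory (see e.g. [10]). There, $m$ voters rank $m$ candidates cyclically, so that each candidate loses to the next by $m-1$ votes to one. Here the voters are counts and the candidates are isolated pixels. The MLEM step moves all but one of the counts of a bright pixel to the next pixel. The denoising step then removes an amount proportional to the *previous* intensity, roughly $\delta m$, and so erases the remaining count. The erased pixel grows back, but recovers only in time to become the bright pixel of the next round.

### 2.1 Images with a flat background

We fix

$$m=Y-1,\qquad Q=20m,\qquad L=100m^4,\qquad\sigma=100Q^2-6Q,\qquad\eta=\frac1{10m}.$$

Then $m\ge1/\delta+3\ge7$. For $k=1,\dots,m$, *site* $k$ is the pixel $(7k,3)$. The other pixels form the *background*, which is given the index $0$.

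The sensitivity will be $1$ at the sites and a constant $s_B>0$ on the background. With $S=s_B(N^2-m)$, we require only that

$$N\ge400m,\qquad L^\sigma\le\omega S\le2L^\sigma.\tag{5}$$

For any $s_B\le1$ this holds for a suitable $N$. Theorem 1 is the case $s_B=1$.

The following lemma is proved in Appendix A.

**Lemma 2** *Let $N\ge400m$. If $g$ takes values in $[0,\kappa]$ at the sites, is constant on the background and has zero sum, then $g\in\partial TV(0)$.*

Positive numbers $a_{ik}$, $0\le i,k\le m$, will be chosen below. Row $i\in\{0,\dots,m\}$ of $T$ has $y_i=1$. Its entries are $\varepsilon a_{ik}/\omega$ at site $k$ and $\varepsilon s_Ba_{i0}$ on the background. One further row, with no count, completes the column sums to $s$. Its entries are positive for small $\varepsilon>0$.

An image $\lambda$ equal to $b$ on the background is described by $x_0=Sb$ and by $x_k=\lambda_k/\omega$ at the sites. Site $k$ is level with the background when $x_k$ equals the *floor* $x_0/(\omega S)$. Put

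$$\mu_i=\sum_{k=0}^ma_{ik}x_k,\qquad R_k=\sum_{i=0}^m\frac{a_{ik}}{\mu_i},\qquad c_k=x_kR_k.$$

Then $(T\lambda)_i=\varepsilon\mu_i$. The number $c_k$ is the amount of counts that the MLEM step assigns to index $k$, and $\sum_kc_k=Y$. The next lemma, proved in Appendix B, solves (2) for such images.

**Lemma 3** *Given $g_1,\dots,g_m\in[0,\kappa\alpha]$, define*
$$x_0'=(1-\omega)x_0+\omega\Big(c_0+\frac{x_0}S\sum_{k=1}^mg_k\Big),\qquad x_k'=c_k-(\omega g_k+\omega-1)x_k.\tag{6}$$
*Suppose that $x_k'\ge x_0'/(\omega S)$ for every site $k$, with equality whenever $g_k<\kappa\alpha$. Then the next iterate of (2) is the image described by $x'$.*

When $g_k=\kappa\alpha$, the second equation reads $x_k'=c_k-\delta x_k$.

### 2.2 Construction of the system matrix

We first prescribe when each site becomes bright. Let $[\ell]\in\{1,\dots,m\}$ be the residue of $\ell$ modulo $m$, and set

$$n_\ell=Q+2\ell\ \ (1\le\ell\le m),\qquad n_{m+1}=3Q,\qquad n_{\ell+m}=n_\ell+4Q\ \ (\ell\ge2).$$

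Consecutive times differ by at least $2$. The *host* at time $n$ is $h(n)=0$ for $n<n_1$, and $h(n)=[\ell]$ for $n_\ell\le n<n_{\ell+1}$.

Site $[\ell]$ is called *bright* for $n_\ell\le n\le n_{\ell+1}$. It is called *growing* on the integer interval

$$G_\ell=[0,n_\ell-1]\ \ (\ell\le m),\qquad G_\ell=[n_{\ell-m+1}+1,\ n_\ell-1]\ \ (\ell>m).$$

At each time a site is either growing or bright, and a growing site is never the host. We call site $[\ell]$ *awake* for $n_\ell-1\le n\le n_{\ell+1}$, that is, at the last instant of its growth and while it is bright. At most one site other than the host is awake at any time.

For distinct $i,k\in\{1,\dots,m\}$, let

$$a_{00}=1,\qquad a_{0k}=L^{-1},\qquad a_{ik}=L^{[k-i]},\qquad a_{kk}=L^{u_k},\qquad a_{k0}=L^{-v_k}.$$

The Condorcet property is

$$a_{i,[k+1]}=L\,a_{ik}\qquad\text{for sites }i\notin\{k,[k+1]\}.\tag{7}$$

To choose the exponents $u_k$ and $v_k$, put $d_k(n)=\log_L(a_{kk}/a_{k,h(n)})$ and require

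$$\sum_{n\in G_\ell}d_{[\ell]}(n)=100Q^2\qquad\text{for all }\ell\ge1.\tag{8}$$

The equation for $\ell=m+k$ determines $u_k$, and the one for $\ell=k$ then determines $v_k$. The other equations follow, because $G_{\ell+m}=G_\ell+4Q$ for $\ell>m$ and $h$ has period $4Q$ from time $n_2$ on.

The length of $G_{m+k}$ is $2Q-5$ for $k=1$, $4Q-3$ for $1<k<m$, and $2Q+2m-1$ for $k=m$. Since $Q\ge140$, we get

$$25Q\le u_k\le52Q,\qquad 24Q\le d_k(n)\le52Q\quad\text{if $k$ is growing and }h(n)\ne0.\tag{9}$$

The interval $G_k$ contains $Q+2$ instants with $h=0$ and $2k-2$ others. Thus $(Q+2)(u_k+v_k)$ lies between $100Q^2-104mQ=94.8\,Q^2$ and $100Q^2$. It follows that

$$93Q\le d_k(n)=u_k+v_k\le100Q\quad\text{if }h(n)=0,\qquad 41Q\le v_k\le75Q.\tag{10}$$

In particular $\Delta\le L^{100Q}/\omega$, which gives the bound stated in the theorem.

### 2.3 Proof of Theorem 1

We show by induction that $\lambda^{(n)}$ has a flat background and satisfies the following properties.

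- **(P1)** $1/2\le x_0\le2m$.
- **(P2)** If $n\in G_\ell$, $k=[\ell]$ and $n_*=\min G_\ell$, then
$$\Big|\log_Lx_k+\sigma-\sum_{\tau=n_*}^{n-1}d_k(\tau)\Big|\le n-n_*+1.$$
- **(P3)** If $n=n_\ell$, then $1/2\le x_{[\ell]}\le2$. If $n_\ell<n\le n_{\ell+1}$, then $(1+\eta)/\delta\le x_{[\ell]}\le m+\eta$.

By (5), property (P1) places the floor in $[L^{-\sigma-1},L^{-\sigma+1}]$. At $n=0$ we have $x_0=YS/(S+m)$ and every site is at the floor, so the properties hold. Assume them at time $n$ and write $h=h(n)$. Then $x_h\ge1/2$, and $x_k\le2m$ for all $k$.

*Step 1: size of the growing sites.* Every $G_\ell$ has length at most $4Q$. By (P2) and (8)–(10), a growing site $k$ satisfies

$$L^{2Q}\le x_kL^{d_k(n)}\le L^{10Q}\ \text{ if it is awake},\qquad x_kL^{d_k(n)}\le L^{-14Q}\ \text{ otherwise}.\tag{11}$$

In both cases $x_k\le L^{-14Q}$, and $x_k\le L^{-83Q}$ if $h=0$.

*Step 2: assignment of the counts.* Define the *owner* of row $i$ to be $i$ if $i=0$ or site $i$ is awake, and $h$ otherwise. We claim that, in the sum $\mu_i$, every other term is at most $4m/L$ times the owner's term.

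For $i=0$, the owner's term is at least $1/2$ and the others are at most $2m/L$. If site $i$ is bright, its term is at least $L^{25Q}/2$ and the others are at most $2mL^m$.

Now let site $i$ be growing. Each term with $k\notin\{i,h\}$ is at most $2ma_{ih}/L$, for the following reasons.

- If $h=0$, all sites are growing. Then $a_{ik}x_k\le L^{m-83Q}$, while $a_{i0}\ge L^{-75Q}$.
- If $h\ne0$, then $a_{ih}\ge L$. The background contributes at most $2mL^{-41Q}$ and a growing site at most $L^{m-14Q}$. The only other site that can be bright is $[h-1]$, and in that case (7) applies.

Finally $a_{ii}x_i=a_{ih}x_iL^{d_i(n)}$, so (11) proves the claim.

Each row therefore assigns at most $4m^2/L$ of its count to indices other than its owner. Since $4m^2(m+1)/L\le\eta$,

$$\big|c_k-\#\{\text{rows owned by }k\}\big|\le\eta,\qquad0\le k\le m.\tag{12}$$

*Step 3: the background.* We have $1-\eta\le c_0\le m+1$ and $\omega\kappa\alpha\le5/4$. For any $g_k\in[0,\kappa\alpha]$, (5) gives $0\le x_0\sum_kg_k/S\le1$. Hence $x_0'$ in (6) is a convex combination of two numbers in $[1/2,2m]$. This proves (P1) for $x'$, and the new floor lies in $[L^{-\sigma-1},L^{-\sigma+1}]$.

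*Step 4: the sites.* There are four cases for a site $k=[\ell]$. In the first three we take $g_k=\kappa\alpha$.

(a) Suppose that $n\in G_\ell$ and $n<n_\ell-1$, and write $d=d_k(n)$. Row $k$ is owned by $h$, so $a_{kh}/2\le\mu_k\le4ma_{kh}$. Its contribution to $R_k$ thus lies in $[L^d/(4m),2L^d]$.

Any other row $i$ contributes at most $2a_{ik}/a_{ih}$. This is at most $2L^m$ if $h\ne0$, and at most $2L^{m+75Q}$ if $h=0$. By (9) and (10), these contributions add up to less than $L^d$. Therefore
$$L^{d-1}\le x_k'/x_k=R_k-\delta\le L^{d+1}.$$
This gives (P2) at time $n+1$. Since each $d_k(\tau)$ in (P2) is at least $24Q$, it also shows that $x_k'$ is above the floor.

(b) Suppose that $n=n_\ell-1$. Site $k$ owns only row $k$, and $x_k\le L^{-14Q}$. By (12), $x_k'=c_k-\delta x_k\in[1/2,2]$.

(c) Suppose that $n_\ell\le n<n_{\ell+1}$. Site $k$ is the host and owns $m-1$ or $m$ rows. Hence $x_k'\le m+\eta$. Using $x_k\le m+\eta$, $m\ge1/\delta+3$, $\delta\le1/4$ and $\eta/\delta\le1/10$, we also get
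$$x_k'\ge(1-\delta)m-1-2\eta\ge\frac1\delta+\frac14-2\eta\ge\frac{1+\eta}\delta.$$

(d) Suppose that $n=n_{\ell+1}$. At most one site is in this case, and it owns only its own row. For $g_k=0$ we would have $x_k'\ge c_k\ge1-\eta$, which is above the floor. For $g_k=\kappa\alpha$, (P3) gives $x_k'=c_k-\delta x_k\le0$, which is below it. By continuity, some $g_k\in(0,\kappa\alpha)$ gives $x_k'=x_0'/(\omega S)$. We choose this value. Since $n+1=\min G_{\ell+m}$, property (P2) holds at time $n+1$.

The hypotheses of Lemma 3 are satisfied, so $x'$ describes $\lambda^{(n+1)}$. This completes the induction.

*Step 5: non-convergence and the energy gap.* Each site has $x_k\ge1/2$ infinitely often and $x_k\le L^{-14Q}$ infinitely often. Hence the iterates do not converge.

Let $z$ be the image with $x_0=\dots=x_m=1$. It satisfies $\mu_i(z)\ge a_{ii}$ and $\langle s,z\rangle+\alpha TV(z)\le3m$. For $\lambda^{(n)}$, Step 2 gives $\mu_i\le4ma_{ii}$ in every row. It gives $\mu_i\le4mL^{-24Q}a_{ii}$ in the rows whose site is not awake, and there are at least $m-2$ such rows. Consequently, for all $n\ge0$,

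$$F(\lambda^{(n)})-F(z)\ge24Q(m-2)\log L-(m+1)\log(4m)-3m\ge(m+1)^2.$$

*Step 6: the initial image $\mathbf 1$.* Let $\omega=1$, $x_0=S$ and $x_k=1$ at the sites. Then $a_{i0}S\le\mu_i\le2a_{i0}S$, and (10) gives
$$L^{93Q}/(2S)\le R_k\le(m+1)L^{100Q}/S\qquad(1\le k\le m).$$
With $b=Y/(S+m)$, the numbers $g_k=R_k-b$ therefore lie in $[0,1/m]\subset[0,\kappa\alpha]$. Formula (6) gives $x_k'=b$ and $x_0'=Y-mb=Sb$. By Lemma 3, the first iterate is the constant image treated above. □

**Remark 1** The proof uses $N$ and $s_B$ only through (5). With $s_B=1$ and $\omega=1$, the image has $\exp(O(Y^2\log Y))$ pixels. One may instead take $N=400m$ and $s_B$ large. This gives an example with $O(Y^2)$ pixels, a nonuniform sensitivity, and the same $\gamma$, $Y$ and $\Delta$. Dividing $T$ and $\alpha$ by a common constant then restores $s\le\mathbf 1$ and only rescales the iterates.

**Remark 2** The coefficients need no fine tuning. Multiply each $a_{ik}$ by any factor in $[2^{-1/2},2^{1/2}]$ and keep the numbers $d_k(n)$ as before. The ratio $4m/L$ in Step 2 becomes $8m/L$, which still gives (12). The bounds $L^{d\pm1}$ in case (a) also remain valid. Hence (P1)–(P3) and the non-convergence persist.

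## 3 Optimality of the example

**Theorem 4** *Let $T$ have positive entries and let $\lambda^{(0)}\in D$. Assume one of the following conditions:*

*(i) $\omega(1+\gamma)\le1$;*

*(ii) $\omega=1$ and $Y\le1/\gamma-2$;*

*(iii) $\omega=1$ and $\gamma\log\Delta\le\log(1/\gamma)-4$.*

*Then the sequence (2) is bounded, $F(\lambda^{(n)})\to F^*$, and every limit point minimizes $F$ on $\overline D$. If the minimizer is unique, the iterates converge to it.*

### 3.1 Energy estimates

For one step $\lambda\mapsto\lambda'$, write

$$\rho=\frac{\lambda'}\lambda,\qquad w=s\lambda,\qquad q=\frac{T\lambda'}{T\lambda},\qquad p_{ij}=\frac{t_{ij}\lambda_j}{(T\lambda)_i},\qquad c_j=\sum_iy_ip_{ij}=\lambda_jr_j(\lambda).$$

Primes denote the same quantities at the next step. We have $q_i=\sum_jp_{ij}\rho_j$. For $\omega=1$, (3) gives

$$|c_j-w_j\rho_j|\le\gamma w_j.\tag{13}$$

We use the nonnegative functions $\psi(t)=t-1-\log t$ and $\chi(t)=t\log t-t+1$, and set $K_n=\sum_jw_j^{(n)}\chi(\rho_j^{(n)})$. For $0<\theta<1$, let $\psi_\theta$ equal $\psi$ on $[\theta,\infty)$ and its tangent $\log(1/\theta)+t-t/\theta$ on $[0,\theta]$. Then $0\le\psi_\theta\le\psi$, and $\psi_\theta\le\log(1/\theta)$ on $[0,1]$.

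The next two lemmas are proved in Appendices C and D.

**Lemma 5** *(a) If $\omega(1+\gamma)\le1$, then $F(\lambda')-F(\lambda)\le-\omega^{-1}\sum_jw_j\chi(\rho_j)$.*

*(b) Let $\omega=1$, and suppose that $q_i\ge\theta$ whenever $y_i>0$. Let $\beta_j>0$, with $\beta_j=1$ whenever $\rho_j<\theta$. Then*
$$F(\lambda')-F(\lambda)\le-\sum_jw_j\big[\chi(\rho_j)-\gamma\psi_\theta(\rho_j)\big]-\sum_j\big[c_j\log\beta_j-(\beta_j-1)c_j'\big].\tag{14}$$

*(c) For $0<\theta<1$ we have $\psi_\theta\le(1+\log(1/\theta))\,\chi$.*

**Lemma 6** *If $F(\lambda^{(n)})$ is bounded above and $K_n\to0$, then the conclusions of Theorem 4 hold.*

Lemma 6 allows limit points with zero pixels and needs no nondegeneracy assumption.

### 3.2 Proof of Theorem 4

In each case we verify the hypotheses of Lemma 6. Case (i) follows at once from Lemma 5(a).

Let $\omega=1$ and $W=\sum_jw_j$. By (13), $|W'-Y|\le\gamma W$. Both (ii) and (iii) imply $\gamma<1$, so

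$$\limsup_nW^{(n)}\le\frac Y{1-\gamma}.\tag{15}$$

*Case (ii).* If $y_i\ge1$, then $c_j\ge p_{ij}$. By (13) and the Cauchy–Schwarz inequality,
$$q_i\ge\sum_j\frac{p_{ij}^2}{w_j}-\gamma\ge\frac1W-\gamma.$$
With $\gamma\le1/(Y+2)$, (15) gives $\liminf_nq_i^{(n)}\ge1/(Y(Y+2))$. Thus $q_i\ge\theta:=(Y+1)^{-2}$ for large $n$. Moreover $\gamma(1+\log(1/\theta))<1$, because $2\log(Y+1)<Y+1$. By Lemma 5(b) with $\beta=\mathbf 1$ and Lemma 5(c), the energy eventually decreases at each step by at least a fixed positive multiple of $K_n$.

*Case (iii).* Put $\Lambda=\log(1/\gamma)\ge4$ and $\theta=\exp(-(\Lambda-3)/\gamma)$. Then $\theta\le\gamma$ and $\theta\le1/(2\Delta)$. By (15), for large $n$ and $y_i>0$,
$$q_i\ge\frac{W'}{\Delta W}\ge\frac1\Delta\Big(\frac YW-\gamma\Big)\ge\frac1{2\Delta}\ge\theta.$$

We compensate the cost of a collapsing pixel by a gain made one step earlier. Let $Z_n=\{j:\rho_j^{(n)}<\gamma\}$ and $M_n=\sum_{j\in Z_n}w_j^{(n)}$. Outside $Z_n$ we have $\psi_\theta(\rho_j)=\psi_\gamma(\rho_j)$. Since $\gamma(1+\Lambda)\le5e^{-4}<0.1$, Lemma 5(c) gives

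$$\gamma\sum_jw_j\psi_\theta(\rho_j)\le0.1K_n+(\Lambda-3)M_n.\tag{16}$$

Take $\beta_j=1/\gamma$ if $j\in Z_{n+1}$ and $\rho_j\ge\gamma\Lambda$, and $\beta_j=1$ otherwise. In the first case, (13) gives $c_j\ge(1-1/\Lambda)w_j'$ and $c_j'\le2\gamma w_j'$. Hence
$$c_j\log\beta_j-(\beta_j-1)c_j'\ge(\Lambda-3)w_j'.$$
For the other $j\in Z_{n+1}$ we have $\rho_j<\gamma\Lambda\le4e^{-4}$, so $\chi(\rho_j)\ge1/2$ and
$$(\Lambda-3)w_j'\le\gamma\Lambda^2w_j\le16e^{-4}w_j\le0.6\,w_j\chi(\rho_j).$$
Combining these bounds with (14) and (16), we obtain for large $n$
$$F(\lambda^{(n+1)})+(\Lambda-3)M_{n+1}\le F(\lambda^{(n)})+(\Lambda-3)M_n-0.3K_n.$$
The energy is therefore bounded above, and $\sum_nK_n<\infty$. □

### 3.3 The thresholds

We say that the scheme *fails* on a problem if $F(\lambda^{(n)})\not\to F^*$ for some $\lambda^{(0)}\in D$.

**Corollary 7** *Fix $\gamma>0$ and consider all problems of Section 1.1 with $\kappa\alpha/s_{\min}=\gamma$, on grids of any size.*

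*(i) For $0<\omega\le1$, the scheme fails on none of them if and only if*
$$\omega\le\frac1{1+\gamma}=\frac{s_{\min}}{s_{\min}+(2+\sqrt2)\alpha}.$$

*(ii) For $\omega=1$ and $\gamma\le1/4$, the least number of counts $Y_c$ of a problem on which it fails satisfies*
$$\frac1\gamma-2<Y_c<\frac1\gamma+5.$$

*(iii) For $\omega=1$ and $\gamma\le1/4$, the infimum $\Delta_c$ of the dynamic ranges of such problems satisfies, with an absolute constant $C$,*
$$\frac{\log(1/\gamma)-4}\gamma\le\log\Delta_c\le C\,\frac{\log(1/\gamma)}\gamma.$$

*These statements remain true if only constant initial images are allowed.*

*Proof* For (ii) and (iii), combine Theorem 4 with Theorem 1 for $Y=\lceil1/\gamma\rceil+4$. Sufficiency in (i) is Theorem 4(i).

For necessity, suppose that $\omega(1+\gamma)>1$. Put $\delta=\min\{1/4,\ \omega(1+\gamma)-1\}$ and define $\alpha>0$ by $\omega(1+\kappa\alpha)=1+\delta$. Carry out the construction of Section 2 with $s_B=\kappa\alpha/\gamma\le1$. The resulting problem has $\kappa\alpha/s_{\min}=\gamma$, and the scheme fails on it. □

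## 4 Discussions

The example separates the two denoising steps. An exact MAP-EM step satisfies $\lambda^{(n+1)}=s\lambda^{(n+1/2)}/(s+g)$ with $|g|\le\gamma s$. It therefore keeps at least the fraction $1/(1+\gamma)$ of every MLEM value. The undamped quadratic step subtracts $\lambda^{(n)}g/s$, which can cancel almost all of that value after a sharp drop. No smallness condition on $\alpha/s_{\min}$ alone prevents this from happening indefinitely. A related phenomenon is known for affine scaling in linear programming, which can fail when its steps come very close to the boundary [11].

These are worst-case results. The matrix in Theorem 1 is not a discretized Radon transform, and its dynamic range is very large. By Theorem 4(iii), a very large range is unavoidable for small $\gamma$. We do not claim that the failure occurs for a standard scanner geometry.

Two quantitative questions are not settled here. One is the best constant in Corollary 7(iii). The other is whether an example can have uniform sensitivity and a number of pixels polynomial in $1/\gamma$ at the same time. Remark 1 gives each of these properties separately.

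## 5 Conclusions

The convergence theorem for MAP-EM does not extend to the undamped quadratic EM-TV scheme, even for arbitrarily small regularization, uniform sensitivity and a constant initial image. For small $\alpha/s_{\min}$, failure first becomes possible at $s_{\min}/((2+\sqrt2)\alpha)+O(1)$ counts. A guarantee for all positive matrices and data holds exactly for the constant damping parameters $\omega\le s_{\min}/(s_{\min}+(2+\sqrt2)\alpha)$.

## Appendix A: Proof of Lemma 2

We need a flow on the edges of the grid whose net outflow at each pixel is given by $g$, and whose Euclidean norm on each stencil is at most one.

Use coordinates centred at site $k$, and send flow along the following six paths. Each path joins the listed points by straight segments and then continues upwards. All weights are multiplied by $g_k/\kappa$.

| Weight | Path |
|---|---|
| $1/\sqrt2$ | $(0,0)$ |
| $1/\sqrt2$ | $(0,0),(1,0)$ |
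| $1/2$ | $(0,0),(-2,0)$ |
| $1/2$ | $(0,0),(-1,0),(-1,-1),(-3,-1)$ |
| $1/2$ | $(0,0),(0,-1),(-1,-1),(-1,-2),(-4,-2)$ |
| $1/2$ | $(0,0),(0,-2),(2,-2)$ |

Call the stencils of $(0,0)$, $(-1,0)$ and $(0,-1)$ *special*. On each of them the norm of the flow is $g_k/\kappa\le1$. Every other edge lies on at most one path, since different sites use disjoint columns. Such an edge carries at most $1/2$ if it is horizontal and at most $1/\sqrt2$ if it is vertical.

Let each path deposit equal parts of its flow in the grid rows $5,\dots,N$. With $\Gamma=\sum_kg_k\le\kappa m$, each of these rows receives $\Gamma/(N-4)\le1/2$. Spread this amount evenly along the row, whose horizontal edges are so far unused. The norm on every nonspecial stencil is at most $\sqrt3/2$.

To make the deposit uniform on the whole background, it remains to move a total amount of at most $4\Gamma/N<1/20$. The background is connected through edges of nonspecial stencils. Indeed, from rows 2 and 3 one can descend to row 1, while row 1 and rows $4,\dots,N$ are joined through the first column. Moving the remaining amount along simple paths of such edges adds at most $1/20$ to any edge. Since $\sqrt3/2+\sqrt2/20<1$, the flow is admissible. □

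## Appendix B: Proof of Lemma 3

Extend $g$ to the background by the constant $-\sum_kg_k/(N^2-m)$. By Lemma 2, $g\in\alpha\,\partial TV(0)$.

The image $\lambda'$ described by $x'$ is a constant plus spikes of heights $e_k\ge0$ at the sites, with $e_k=0$ unless $g_k=\kappa\alpha$. Thus
$$\langle g,\lambda'\rangle=\kappa\alpha\sum_ke_k=\alpha TV(\lambda'),$$
and so $g\in\alpha\,\partial TV(\lambda')$. The vector $r(\lambda)$ equals $R_k/\omega$ at site $k$ and $s_BR_0$ on the background. With these values, (3) is exactly (6). □

## Appendix C: Proof of Lemma 5

The subgradient inequality gives $F(\lambda')-F(\lambda)\le\langle s+g,\lambda'-\lambda\rangle-\sum_iy_i\log q_i$. By (3), $s+g=r(\lambda)-s(\rho-1)/\omega$. Hence

$$F(\lambda')-F(\lambda)\le\sum_iy_i\psi(q_i)-\frac1\omega\sum_jw_j(\rho_j-1)^2.\tag{C1}$$

We also use the identity $t\psi(t)=(t-1)^2-\chi(t)$.

(a) Jensen's inequality gives $\sum_iy_i\psi(q_i)\le\sum_jc_j\psi(\rho_j)$. If $\omega(1+\gamma)\le1$, then (3) gives $c_j\le w_j\rho_j/\omega$. The claim follows from (C1) and the identity.

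(b) Let $z_j=\beta_j\max\{\rho_j,\theta\}$. Average the inequality $\log(z_j/q_i)\le z_j/q_i-1$ with weights $p_{ij}$. Since $q_i=\sum_jp_{ij}\rho_j$, we get
$$\psi(q_i)\le\sum_jp_{ij}\Big[\rho_j-1-\log z_j+\frac{z_j-\rho_j}{q_i}\Big].$$
If $\rho_j<\theta$, the bracket is at most $\psi_\theta(\rho_j)$, because $q_i\ge\theta$. Otherwise it equals $\psi(\rho_j)-\log\beta_j+(\beta_j-1)\rho_j/q_i$. As $p_{ij}\rho_j/q_i=p_{ij}'$, summation with weights $y_i$ yields
$$\sum_iy_i\psi(q_i)\le\sum_jc_j\psi_\theta(\rho_j)-\sum_j\big[c_j\log\beta_j-(\beta_j-1)c_j'\big].$$
By (13), $c_j\psi_\theta(\rho_j)\le w_j\rho_j\psi(\rho_j)+\gamma w_j\psi_\theta(\rho_j)$. Now (C1) and the identity give (14).

(c) On $[1,\infty)$ we have $\psi\le\chi$, since both vanish at $1$ and $\psi'\le\chi'$. For $t=e^{-a}$ with $a\ge0$,
$$(1+a)\chi(t)-\psi(t)=2-e^{-a}(2+2a+a^2)\ge0.$$
This proves the claim on $[\theta,\infty)$.

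On $[0,\theta]$, bound $\chi$ from below by its tangent $1-\theta+t\log\theta$. Both sides are then affine, and the endpoint $\theta$ has been treated. At $0$ we need $(1+a)(1-e^{-a})\ge a$ for $a=\log(1/\theta)$, which is equivalent to $e^a\ge1+a$. □

## Appendix D: Proof of Lemma 6

The main task is to show that the ratios $\rho^{(n)}$ converge at every pixel, including those that tend to zero. Step 1 is the classical argument on faces of the orthant (compare [1]). Step 2 is a perturbed form of the monotonicity of the Rayleigh quotient in nonlinear power methods (compare [12]).

*Step 1: convergence of $r(\lambda^{(n)})$.* The iterates lie in a compact subset of $\overline D\setminus\{0\}$, on which $r$ is continuous and positive. By (3), the entries of $\rho^{(n)}$ are bounded by some $R$. Thus $K_n\to0$ implies $\lambda^{(n+1)}-\lambda^{(n)}\to0$.

Let $\bar\lambda$ be a limit point with support $A$. Passing to the limit in (3) gives $\bar g\in\alpha\,\partial TV(\bar\lambda)$ with $s-r(\bar\lambda)+\bar g=0$ on $A$. So $\bar\lambda$ minimizes $F$ among the nonnegative images supported in $A$. By strict convexity of $-\log$, the values $(T\bar\lambda)_i$ with $y_i>0$ depend only on $A$.

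The sequence $r(\lambda^{(n)})$ therefore has finitely many limit points. Its increments tend to zero, so it converges. We can now write (3) as

$$s\rho^{(n)}=b^{(n)}-\omega\alpha\nabla_d^*\varphi^{(n+1)},\qquad b^{(n)}\to b,\tag{D1}$$

where $\varphi^{(n)}$ satisfies (1) for $\lambda^{(n)}$.

*Step 2: mean growth rates.* A set of pixels *cuts* a stencil if it contains some but not all of its pixels. For a nonempty set $A$, let $E_A(n)$ and $V_A(n)$ be the mean and variance of $\rho^{(n)}$ on $A$, with weights proportional to $s\lambda^{(n)}$. With weights proportional to $s\lambda^{(n+1)}$, the mean of $\rho^{(n)}$ on $A$ is $E_A(n)+V_A(n)/E_A(n)$.

Subtract (D1) at time $n$ from (D1) at time $n+1$, and pair the result with $\lambda^{(n+1)}\mathbf 1_A$. By (1), the stencils contained in $A$ give nonnegative terms. Hence, with $C$ independent of $n$,

$$E_A(n+1)\ge E_A(n)+\frac{V_A(n)}R-C\Big(\|b^{(n+1)}-b^{(n)}\|+\sum_{e\text{ cut by }A}|\varphi_e^{(n+2)}-\varphi_e^{(n+1)}|\Big).\tag{D2}$$

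*Step 3: limits and levels.* At each time, rank the pixels by decreasing value, breaking ties by index. Any sequence of times $n$ tending to infinity has a subsequence along which, for every shift $t\ge0$:

- the ranking at time $n+t$ is eventually constant;
- $\rho^{(n+t)}$ and $\varphi^{(n+t)}$ converge, to $\rho(t)$ and $\varphi(t)$;
- all ratios $\lambda_j^{(n+t)}/\lambda_k^{(n+t)}$ converge in $[0,\infty]$.

We call such a subsequence a *limit*. At each shift, the pixels split into *levels* $A_1,A_2,\dots$. Ratios within a level have finite positive limits, and each level is negligible compared with the preceding ones. The *profile* $u_A$ of a level $A$ is the limit of $\lambda\mathbf 1_A/\max_A\lambda$.

If $A$ is the first level meeting a stencil $e$, then $\varphi_e(t)$ satisfies (1) for $u_A$. If $A$ also cuts $e$, then $(\nabla_du_A)_e\ne0$, so $u_A$ determines $\varphi_e(t)$.

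Since $\rho$ is bounded, we also have a persistence property. If $\rho(t)$ is constant and positive on each of the first $p$ levels, these are again the first $p$ levels at shift $t+1$, with the same profiles.

*Step 4: finitely many stationary rates.* Consider the limits in which $\rho(0)$ is constant and positive on each of $A_1,\dots,A_p$, for some $p$. We claim that the set $\mathcal R$ of all constants obtained in this way is finite. It suffices to show that the sets $A_1,\dots,A_p$ determine them.

Take two such limits with the same sets, with constants $\nu_l$, $\tilde\nu_l$ and with fields $\varphi$, $\tilde\varphi$ at shift $1$. We show by induction on $l$ that $\nu_l=\tilde\nu_l$, and that $\varphi_e=\tilde\varphi_e$ on the stencils first met by $A_l$ and cut by it.

For $A=A_l$, (D1) gives
$$(\tilde\nu_l-\nu_l)\langle s,u_A\rangle=\omega\alpha\sum_e\langle\varphi_e-\tilde\varphi_e,(\nabla_du_A)_e\rangle.$$
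Stencils that meet both $A$ and an earlier level contribute zero, by induction. The other terms are nonnegative, by (1) and persistence. Exchanging the two limits gives $\nu_l=\tilde\nu_l$, so every term vanishes. On a stencil first met and cut by $A$, this forces $\tilde\varphi_e=\varphi_e$. The claim follows.

*Step 5: induction on the rank.* We prove for $k=1,\dots,J$ that there is $\xi_k>0$ such that, in every limit, $\rho(0)=\xi_k$ on the level containing the pixel of rank $k$. The statement then holds at every shift, since a shifted limit is a limit.

Assume it for all ranks below $k$. Let $A^{(n)}$ be the set of pixels of rank at least $k$ at time $n$, and let $a_n=E_{A^{(n)}}(n)$. Fix a limit and write $a(t)=\lim a_{n+t}$. Let $B$ be the union of the levels that contain a rank below $k$. By persistence, these levels and their profiles are the same at all shifts. There are two cases.

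- If $|B|\ge k$, ranks $k-1$ and $k$ share a level. On that level $\rho(0)=\xi_{k-1}$, and $a(0)=a(1)=\xi_{k-1}$.
- If $|B|=k-1$, then $A^{(n)}=A^{(n+1)}=B^c$ eventually along the limit. On the stencils cut by $B^c$, the profiles in $B$ determine the field, so $\varphi_e(1)=\varphi_e(2)$. By (D2), $a(1)\ge a(0)+V/R$. Here $V$ is the variance of $\rho(0)$, with positive weights, on the level containing rank $k$.

In both cases $a(1)\ge a(0)$. Equality implies that $\rho(0)=a(0)$ on the level containing rank $k$, and hence that $a(0)\in\mathcal R\cup\{0\}$.

Suppose that $(a_n)$ does not converge. Choose $a\notin\mathcal R\cup\{0\}$ strictly between its lower and upper limits. Then $a_n\ge a>a_{n+1}$ for infinitely many $n$. A limit extracted from these times has $a(0)=a(1)=a$, a contradiction. So $a_n$ tends to some $\xi_k$, and the equality case holds in every limit.

It remains to show that $\xi_k>0$. Let $z_n$ be the $k$-th largest entry of $\lambda^{(n)}$. Then $z_{n+1}\le\max_{A^{(n)}}\lambda^{(n+1)}\le Ca_nz_n$. If $\xi_k=0$, then $z_n$ decays faster than any geometric sequence, which contradicts (4). This completes the induction.

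*Step 6: optimality.* By Step 5, all limit points of $\rho^{(n)}$ lie in the finite set $\{\xi_1,\dots,\xi_J\}^J$. In every limit all levels persist, so $\rho(1)=\rho(0)$. Hence $\rho^{(n+1)}-\rho^{(n)}\to0$, and $\rho^{(n)}$ converges to some $\bar\rho$. Since the iterates are bounded, $\bar\rho\le\mathbf 1$.

Let $\bar\lambda$ be any limit point. Then $\bar\rho=1$ on its support, and (3) gives $\bar g\in\alpha\,\partial TV(\bar\lambda)$ with
$$s-r(\bar\lambda)+\bar g=s(\mathbf 1-\bar\rho)/\omega.$$
This subgradient of $F$ is nonnegative and vanishes on the support of $\bar\lambda$. Therefore $\bar\lambda$ minimizes $F$ on $\overline D$. The other conclusions follow by compactness. □
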